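\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Xin}{\mathcal{X}_{in}}
\newcommand{\Xs}{\mathcal{X}_{s}}
\newcommand{\cut}{\operatorname{cut}}

\begin{document}
\title{From Neural ODE Back to ResNet:\\ The Optimal Error Bound and Its Breakdown at Lipschitz Constant 6}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{From Neural ODE Back to ResNet}
\institute{}
\maketitle

\begin{abstract}
A neural ordinary differential equation (neural ODE) and the one-block residual network (ResNet) with the same vector field can act as verification proxies for each other, once the error between their outputs is bounded. Existing bounds inspect the vector field along the whole trajectory. We determine the best bound that needs only the input and output of the neural ODE and a Lipschitz constant $L$ in the maximum norm. The error is at most $K(L)$ times the distance between this input and output, where $K(L)=L/2+L^2/12+L^3/120+\cdots$ is an explicit power series. For every $L$, tanh networks show that no smaller dimension-free constant is valid. The series is finite exactly when $L<6$. From $L=6$ on, a neural ODE can have outputs arbitrarily close to its inputs on a whole cube while those of its ResNet are arbitrarily far away. The bound is also the sharp extension to non-closed orbits of the minimal period theorem of Busenberg, Fisher and Martelli.

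\keywords{Neural ODE, ResNet, Safety verification, Lower bound, Minimal period}
\end{abstract}

\section{Introduction}

A residual block $u\mapsto u+f(u)$~\cite{he} performs one Euler step of the neural ODE $\dot x=f(x)$~\cite{chen}. Sayed, Meyer and Ghazel~\cite{sayed} turned this observation into a verification method. They enclose the difference between the two outputs in a set, add this set to the reachable set of one model, and obtain a safety guarantee for the other. They stress that the method is reversible.

Their error set has a cost. It requires the reachable tube of the neural ODE, followed by a range analysis of $\frac12f'f$ on that tube. The function $f'f$ is more complicated than the ResNet whose analysis the proxy is meant to avoid. The natural improvement is to remove both steps, and to use only the input-output behavior of the verified model and a Lipschitz constant $L$ of $f$.

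When the verified model is the ResNet, Gr\"onwall's inequality gives such a bound for every $L$. This paper settles the opposite direction. Our contributions are the following:
\renewcommand{\labelitemi}{$\bullet$}
\begin{itemize}
\item For $L<6$, we bound the error by $K(L)$ times the displacement of the neural ODE, in any norm and any dimension (Theorem~\ref{thm:upper}). The constant is given by the series~\eqref{eq:K}. It is at most $3L/(6-L)$ and is asymptotic to $12/(6-L)$ as $L\to6$.
\item We prove a matching lower bound for every $L$. Tanh neural ODEs with identical input-output behavior on an input set can have errors that fill any cube smaller than the one given by our bound (Theorems~\ref{thm:lower} and~\ref{thm:proxy}).
\item For $L\ge6$ we show that no bound exists, even on a full-dimensional input cube on which the output map is almost the identity (Theorem~\ref{thm:break}). In this range, the reversibility in~\cite{sayed} depends on additional information such as the tube.
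\end{itemize}

\paragraph{Related work.}
The error bounds of Sander et al.~\cite{sander} and Sayed et al.~\cite{sayed} need the values of $f'f$ on a set containing the trajectory. Kuehn et al.~\cite{kuehn} recently adapted the former to more general architectures. The passage from a sampled flow back to a vector field has been studied through expansions in the step size~\cite{zhu} and through conditions that exclude aliasing~\cite{zeng}. Vector fields that cannot be told apart at the sampling times are used for statistical lower bounds in~\cite{schotz}. To our knowledge, the optimal constant considered here has not been determined before.

The closest mathematical results concern closed orbits. A non-constant periodic orbit of an $L$-Lipschitz field has period at least $2\pi/L$ in the Euclidean norm~\cite{yorke}. Busenberg, Fisher and Martelli proved the bound $6/L$ in every Banach space~\cite{bfm86} and showed that it is attained in $L^1$~\cite{bfm89}. Refinements exist for particular spaces~\cite{nrs} and particular systems~\cite{parker}. The number $6$ therefore comes from~\cite{bfm86,bfm89}. So does the periodic case of our identity~\eqref{eq:chord}, and our construction for $L>6$ starts from a version of their $L^1$ example. These results describe when the displacement can vanish. Our main contribution is the exact value of how small it can be at each $L<6$, with a trajectory attaining it. The construction uses circular decomposable metrics~\cite{chepoi}, and the non-crossing principle familiar from transport with concave costs~\cite{mccann}. We prove the facts we need about both.

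\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} introduces the models and two problems. Section~\ref{sec:approach} derives the bound, constructs the examples that match it, and draws the consequences for verification. Section~\ref{sec:num} evaluates the constant and revisits the example of~\cite{sayed}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Neural ODE and ResNet models}

Unless stated otherwise, $\|\cdot\|$ is the maximum norm, which is the norm used in~\cite{sayed}. Let $f:\R^n\to\R^n$ be $L$-Lipschitz, with $L>0$. The neural ODE is
\begin{equation}\label{eq:node}
\dot x(t)=f(x(t)),\qquad x(0)=u,
\end{equation}
with solution $x(t)=\Phi(t,u)$ and final state $\Phi(1,u)$. The ResNet maps $u$ to $u+f(u)$. The \emph{displacement} of the neural ODE and the \emph{error} between the models are
\[
d(u)=\Phi(1,u)-u,\qquad \varepsilon(u)=\Phi(1,u)-(u+f(u))=d(u)-f(u).
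\]
As in the example of~\cite{sayed}, the output function $h:\R^n\to\R^p$ keeps the first $p$ coordinates. A model is \emph{safe} for $\Xin\subseteq\R^n$ and $\Xs\subseteq\R^p$ if every input in $\Xin$ has its output in $\Xs$.

Our upper bounds hold for all Lipschitz fields. Our lower bounds use \emph{tanh networks}, by which we mean maps $A_3\circ\tanh\circ A_2\circ\tanh\circ A_1$ with $A_1,A_2,A_3$ affine. Such maps are smooth, as required in~\cite{sayed}. \emph{Rescaling} a map $G$ by $R>0$ means replacing it with $R\,G(\cdot/R)$. This preserves Lipschitz constants and the class of tanh networks. For a vector field, it multiplies trajectories by $R$.

\subsection{Problem definition}

Gr\"onwall's inequality gives $\|\dot x(t)-f(u)\|\le(e^{Lt}-1)\|f(u)\|$, and so
\begin{equation}\label{eq:forward}
\|\varepsilon(u)\|\le\frac{e^L-1-L}{L}\,\|f(u)\|,
\end{equation}
with equality for $f(x)=Lx$. Since $f(u)$ is the displacement of the ResNet, this classical estimate transfers guarantees from the ResNet to the neural ODE without a tube. We look for its counterpart.

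\begin{problem}[Reverse Error Bounding]\label{pb:bound}
Given $L$, find the smallest constant $C$, if there is one, such that $\|\varepsilon(u)\|\le C\|d(u)\|$ for every dimension $n$, every $L$-Lipschitz network $f$ and every input $u$.
\end{problem}

\begin{problem}[Tube-Free Verification Proxy]\label{pb:proxy}
Determine when the safety of the ResNet can be deduced from $L$ and the input-output behavior of the neural ODE on $\Xin$.
\end{problem}

\begin{remark}
In~\cite{sayed}, $\varepsilon(u)$ is written as $\frac12f'f$ evaluated at one point of the trajectory. For $n\ge2$ such a point need not exist. For the planar rotation of angular speed $2\pi$, these vectors have Euclidean lengths $2\pi|u|$ and $2\pi^2|u|$. The formula $\varepsilon(u)=\int_0^1(1-t)(f'f)(x(t))\,dt$ shows that their error set is valid whenever it is convex, as it is in their experiments. Our proofs do not depend on it.
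\end{remark}

\section{Proposed approach}\label{sec:approach}

The Lipschitz condition bounds differences of velocities by chords of the trajectory. We express each chord through the displacement and further differences of velocities, and iterate. We then build one trajectory on which every inequality in this iteration is an equality.

\subsection{Chord identity}

Fix $0\le s\le t\le1$ and write $\ell=t-s$. For $\sigma\in[0,1]$ let
\[
t^+_\sigma=s+\ell\sigma,\qquad t^-_\sigma=\big(s-(1-\ell)\sigma\big)\bmod 1 .
\]
On the circle $\R/\Z$, these two points travel from $s$ to $t$ in opposite directions. Let $v$ be bounded and measurable on $[0,1]$, let $x$ be a primitive of $v$, and put $d=x(1)-x(0)$. Then
\[
\ell\int_0^1v(t^+_\sigma)\,d\sigma=x(t)-x(s),\qquad
(1-\ell)\int_0^1v(t^-_\sigma)\,d\sigma=d-\big(x(t)-x(s)\big).
\]
Combining the two equations gives
\begin{equation}\label{eq:chord}
x(t)-x(s)=\ell\,d+\ell(1-\ell)\int_0^1\big(v(t^+_\sigma)-v(t^-_\sigma)\big)\,d\sigma .
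\end{equation}

For a bounded symmetric Borel function $\rho$ on $[0,1]^2$, define the symmetric function $P\rho$ by
\begin{equation}\label{eq:P}
(P\rho)(s,t)=\ell(1-\ell)\int_0^1\rho(t^+_\sigma,t^-_\sigma)\,d\sigma\qquad(s\le t).
\end{equation}
The operator $P$ is linear and preserves pointwise inequalities. Put
\[
\eta(s,t)=|t-s|,\qquad \omega=\eta\,(1-\eta).
\]
For $\ell<1$ let $\mu=s/(1-\ell)\in[0,1]$. The distance $|t^+_\sigma-t^-_\sigma|$ equals $\sigma$ if $\sigma\le\mu$, and $1-\sigma$ otherwise. Therefore
\begin{equation}\label{eq:basic}
P1=\omega,\qquad P\omega=\frac{\omega}{6},\qquad P\eta=\frac{\mu^2+(1-\mu)^2}{2}\,\omega ,
\end{equation}
where all terms vanish if $\ell=1$. In particular $\omega/4\le P\eta\le\omega/2$, and so
\begin{equation}\label{eq:iter}
\tfrac32\cdot6^{-k}\,\omega\le P^k\eta\le3\cdot6^{-k}\,\omega\qquad(k\ge1).
\end{equation}

\subsection{Bounding the error}

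The constant of this paper is
\begin{equation}\label{eq:K}
K(L)=\sum_{k\ge1}c_kL^k\in(0,\infty],\qquad c_k=\int_0^1(P^{k-1}\eta)(0,t)\,dt .
\end{equation}
Clearly $c_1=1/2$. By~\eqref{eq:basic}, $(P\eta)(0,t)=t(1-t)/2$, so $c_2=1/12$. For $s=0$, the pair $(t^+_\sigma,t^-_\sigma)$ has length $1-\sigma$ and parameter $\mu=t$. Hence $(P^2\eta)(0,t)=t(1-t)(t^2+(1-t)^2)/12$ and $c_3=1/120$. In general,~\eqref{eq:iter} gives
\begin{equation}\label{eq:ck}
\tfrac32\cdot6^{-k}\le c_k\le3\cdot6^{-k}\qquad(k\ge1).
\end{equation}
Thus $K(L)=\infty$ for $L\ge6$, and $K(L)\le3L/(6-L)$ for $L<6$.

For $L<6$ the series $\rho_L=\sum_{k\ge1}L^kP^{k-1}\eta$ converges uniformly, and
\begin{equation}\label{eq:rho}
\rho_L=L(\eta+P\rho_L),\qquad \rho_L\le\frac{L(6+2L)}{6-L}\,\eta,\qquad K(L)=\int_0^1\rho_L(0,t)\,dt .
\end{equation}

Now let $x$ solve~\eqref{eq:node} and put $r(s,t)=\|\dot x(t)-\dot x(s)\|$. The Lipschitz condition and~\eqref{eq:chord} give $r\le L(\|d(u)\|\,\eta+Pr)$. Applying this inequality $N$ times yields
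\[
r\le\|d(u)\|\sum_{k=1}^NL^kP^{k-1}\eta+L^NP^Nr .
\]
By~\eqref{eq:basic}, the last term is at most $L^N6^{1-N}\max r$, which tends to $0$ if $L<6$. Hence $r\le\|d(u)\|\rho_L$. Finally, $\varepsilon(u)=\int_0^1(\dot x(t)-\dot x(0))\,dt$ has norm at most $\int_0^1r(0,t)\,dt$. No special property of the norm was used, so we have proved the following.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $f$ be $L$-Lipschitz on a Banach space, with $L<6$. For every input $u$,
\[
\|\varepsilon(u)\|\le K(L)\,\|d(u)\|\qquad\text{and}\qquad\|d(u)\|\ge\frac{\|f(u)\|}{1+K(L)} .
\]
\end{theorem}

The case $d(u)=0$ is the period theorem of~\cite{bfm86}.

\subsection{An extremal trajectory}\label{sec:extremal}

Equality in Theorem~\ref{thm:upper} calls for a trajectory on which the integral in~\eqref{eq:chord} has no cancellation, for all pairs $(s,t)$ at once. We obtain one by using indicator functions of intervals as the coordinates of the velocity.

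Identify a point of $\Delta=\{(\alpha,\beta):0\le\alpha\le\beta\le1\}$ with the interval $I=(\alpha,\beta]$. Put
\[
\cut_I(s,t)=|\mathbf 1_I(t)-\mathbf 1_I(s)|,\qquad w_I=\mathbf 1_I-|I|,\qquad W_I(t)=\int_0^tw_I .
\]
Call $\rho$ \emph{circular} if $\rho(s,t)=\int_\Delta\cut_I(s,t)\,d\nu(I)$ for all $s,t$, where $\nu$ is a finite positive Borel measure. A circular function is a pseudometric.

\begin{lemma}\label{lem:cut}
For all $I$, $s$ and $t$, we have $(P\cut_I)(s,t)=|W_I(t)-W_I(s)|$.
\end{lemma}
\begin{proof}
Both sides vanish if $\ell\in\{0,1\}$, so let $0<\ell<1$. Since $W_I(1)=W_I(0)$, identity~\eqref{eq:chord} reads
\[
W_I(t)-W_I(s)=\ell(1-\ell)\int_0^1\big(\mathbf 1_I(t^+_\sigma)-\mathbf 1_I(t^-_\sigma)\big)\,d\sigma .
\]
It suffices to show that the integrand does not take both signs on $(0,1)$. For $0<\sigma<\sigma'<1$, the points $t^-_{\sigma'},t^-_\sigma,t^+_\sigma,t^+_{\sigma'}$ are distinct and lie in this cyclic order on $\R/\Z$. Opposite signs at $\sigma$ and $\sigma'$ would place them alternately inside and outside $I$. This is impossible for an interval. \qed
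\end{proof}

\begin{lemma}\label{lem:circ}
The function $\omega$ is circular, and so is $\rho_L$ for every $L<6$.
\end{lemma}
\begin{proof}
The intervals containing exactly one of $s\le t$ form a subset of $\Delta$ of area $s\ell+\ell(1-t)=\ell(1-\ell)$. So Lebesgue measure represents $\omega$. Also, $\eta=\int_0^1\cut_{(\alpha,1]}\,d\alpha$ is circular.

We next show that $P$ preserves circularity. Fix $I=(\alpha,\beta]$ with $0<|I|<1$, since otherwise $W_I=0$. The function $W_I$ decreases from $0$ to $-\alpha|I|$, increases to $(1-\beta)|I|$, and decreases back to $0$. It is affine with nonzero slope on each piece. Each level $\gamma\ne0$ strictly between the two extreme values is crossed at exactly two times, which depend continuously on $(I,\gamma)$. Let $I_\gamma\in\Delta$ be the interval between these times.

If $\gamma\notin\{W_I(s),W_I(t)\}$, then $\cut_{I_\gamma}(s,t)=1$ exactly when $\gamma$ lies between $W_I(s)$ and $W_I(t)$. By Lemma~\ref{lem:cut},
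\[
P\cut_I=\int_{-\alpha|I|}^{(1-\beta)|I|}\cut_{I_\gamma}\,d\gamma .
\]
The range of integration has length $|I|(1-|I|)=\int_\Delta\cut_I(s,t)\,ds\,dt$. If $\nu$ represents $\rho$, Tonelli's theorem now shows that the image of $d\gamma\,d\nu(I)$ under $(I,\gamma)\mapsto I_\gamma$ represents $P\rho$. Its total mass is $\int_\Delta\rho(s,t)\,ds\,dt$.

By induction and~\eqref{eq:iter}, $P^{k-1}\eta$ is represented by a measure $\nu_k$ of mass $O(6^{-k})$. For $L<6$, the measure $\sum_kL^k\nu_k$ is finite and represents $\rho_L$. \qed
\end{proof}

Consider either of the following two choices:
\[
\text{(open)}\quad\theta=1,\ \ 0<\Lambda<6,\ \ \rho=\rho_\Lambda;\qquad\quad
\text{(closed)}\quad\theta=0,\ \ \Lambda=6,\ \ \rho=\omega .
\]
In both cases $\rho=\Lambda(\theta\eta+P\rho)$, by~\eqref{eq:rho} and~\eqref{eq:basic}. Let $\nu$ represent $\rho$. In the Banach space $E=\R\times L^1(\nu)$, normed by the sum of the norms of the two components, define
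\[
V(t)=\big(\theta,\ I\mapsto w_I(t)\big),\qquad X(t)=\big(\theta t,\ I\mapsto W_I(t)\big).
\]
Lemma~\ref{lem:cut} gives $\|X(t)-X(s)\|_E=(\theta\eta+P\rho)(s,t)$. Consequently,
\begin{equation}\label{eq:equality}
\|V(t)-V(s)\|_E=\rho(s,t)=\Lambda\,\|X(t)-X(s)\|_E\qquad\text{for all }s,t.
\end{equation}
The curve $V$ is continuous because $\rho$ is at most a multiple of $\eta$. By Fubini's theorem, $X(t)=\int_0^tV$. Moreover $\|X(1)\|_E=\theta$. Since no interval $I$ contains $0$,
\begin{equation}\label{eq:kappa}
\kappa_0:=\int_0^1\rho(0,t)\,dt=\int_\Delta|I|\,d\nu(I)=\|X(1)-V(0)\|_E .
\end{equation}
In the open case, $X$ thus has displacement $1$ and error exactly $\kappa_0=K(\Lambda)$. In the closed case it has displacement $0$ and error $\kappa_0=1/6$.

\subsection{Lower bound for neural networks}

We now turn $X$ into a trajectory of a tanh network in finite dimension. The Lipschitz bound must hold on the whole space. We use two classical results.
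\begin{itemize}
\item A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant~\cite{mcshane}. For maps into $\R^q$ with the maximum norm, this applies coordinate by coordinate.
\item A $C^1$ function on $\R^m$ can be approximated, together with its first derivatives and uniformly on any compact set, by networks with one hidden tanh layer~\cite{hornik}.
\end{itemize}

\begin{lemma}\label{lem:tanh}
If $G:\R^m\to\R^q$ is $\Lambda'$-Lipschitz and $\Lambda'<L$, then $G$ is a locally uniform limit of $L$-Lipschitz tanh networks.
\end{lemma}
\begin{proof}
Mollification gives a smooth $\Lambda'$-Lipschitz map within $1/j$ of $G$. Approximating it in $C^1$ gives a one-hidden-layer network $H_j$ that, on the cube $[-j,j]^m$, is $L$-Lipschitz and within $2/j$ of $G$. The map $z\mapsto j\tanh(z/j)$ is $1$-Lipschitz, takes values in this cube, and tends to the identity locally uniformly. The networks $z\mapsto H_j(j\tanh(z/j))$ have the required properties. \qed
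\end{proof}

\begin{proposition}\label{prop:hard}
Let $L>0$ and $0<\kappa<K(L)$. There are an integer $m$ and an $L$-Lipschitz tanh network $(F,g):\R^m\to\R^m\times\R$ such that the solution of $\dot z=F(z)$, $z(0)=0$, satisfies
\begin{equation}\label{eq:hard}
\|z(1)\|\le1,\qquad\int_0^1g(z(t))\,dt=0,\qquad g(0)=\kappa .
\end{equation}
If $L>6$, then $m$ can be chosen independently of $\kappa$.
\end{proposition}
\begin{proof}
If $L\le6$, use the open case of Section~\ref{sec:extremal} with $\Lambda<L$ and $K(\Lambda)>\kappa$. Such a $\Lambda$ exists by monotone convergence in~\eqref{eq:K}. If $L>6$, use the closed case. Fix $\delta\in(0,1)$ with $\Lambda':=\Lambda/(1-\delta)<L$.

\emph{Step 1: finite dimension.} Consider the mean velocity $A(s,\ell)=\int_0^1V(s+\ell\sigma)\,d\sigma$. In the open case, take it on the domain $0\le s\le s+\ell\le1$. Its first component shows that $\|A\|_E\ge1$. In the closed case, $X$ and $V$ extend to continuous $1$-periodic curves, and we take the domain $[0,1]\times[0,\frac12]$. There $\|A\|_E=(1-\ell)/6\ge1/12$ by~\eqref{eq:equality}.

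In both cases, the vectors $A/\|A\|_E$ form a compact set $S$, and each chord $X(t)-X(s)$ is a scalar multiple of an element of $S$. Choose a finite $\delta$-net $e_1,\dots,e_m$ in $S$. By the Hahn--Banach theorem there are functionals $\varphi_i$ of norm one with $\varphi_i(e_i)=1$. The linear map $T=(\varphi_1,\dots,\varphi_m):E\to\R^m$ has norm at most $1$, and $\|Te\|\ge1-\delta$ for $e\in S$. By~\eqref{eq:equality}, the curve $z_0=TX$ satisfies
\begin{equation}\label{eq:finite}
\|\dot z_0(t)-\dot z_0(s)\|\le\rho(s,t)\le\Lambda'\|z_0(t)-z_0(s)\| .
\end{equation}
Also $z_0(0)=0$ and $\|z_0(1)\|\le\theta$.

\emph{Step 2: a Lipschitz field.} On this curve, set
\[
F_0(z_0(t))=\dot z_0(t),\qquad g_0(z_0(t))=\kappa_0-\rho(0,t).
\]
By~\eqref{eq:finite} and the triangle inequality for $\rho$, the map $(F_0,g_0)$ is well defined and $\Lambda'$-Lipschitz. Extend it to $\R^m$ with the same constant. By uniqueness, $z_0$ is the trajectory of $F_0$ from $0$. By~\eqref{eq:kappa}, the conditions~\eqref{eq:hard} hold with $\kappa_0$ in place of $\kappa$.

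In the open case $g_0(0)>\kappa$. In the closed case $z_0(1)=0$, so rescaling by a large factor achieves $g_0(0)>\kappa$ while keeping $m$ and the other two conditions.

\emph{Step 3: a network.} By Lemma~\ref{lem:tanh}, choose $L$-Lipschitz tanh networks $(F_j,g_j)$ converging locally uniformly to $(F_0,g_0)$. Their trajectories $z_j$ from $0$ converge to $z_0$ uniformly on $[0,1]$, by Gr\"onwall's inequality. Subtract from $g_j$ its mean along $z_j$, which tends to $0$. Then rescale $(F_j,g_j)$ by $1/\max(1,\|z_j(1)\|)$, which tends to $1$. The first two conditions in~\eqref{eq:hard} now hold exactly, and $g_j(0)>\kappa$ for large $j$. Finally, multiply $g_j$ by $\kappa/g_j(0)<1$. \qed
\end{proof}

The neural ODE integrates $g$ along the trajectory and obtains $0$, whereas the ResNet evaluates it once and obtains $\kappa$. To use this, fix $D>0$ and $a\in[-D,D]^p$, and rescale $(F,g)$ by $D$. For $b\in[-1,1]^p$ define
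\[
f_b(y,z)=\big(a-g(z)\,b,\ F(z)\big),\qquad(y,z)\in\R^p\times\R^m .
\]
Each $f_b$ is an $L$-Lipschitz tanh network. From the input $(y,0)$, its neural ODE reaches $(y+a,z(1))$, and its ResNet has the output $y+a-\kappa Db$. This proves the lower bound.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $L>0$, $0<\kappa<K(L)$, $D>0$ and $a\in[-D,D]^p$. There are an integer $m$, a point $\zeta\in[-D,D]^m$ and $L$-Lipschitz tanh networks $f_b$ on $\R^{p+m}$, indexed by $b\in[-1,1]^p$, whose flows and errors satisfy
\[
\Phi_b(1,(y,0))=(y+a,\zeta),\qquad h(\varepsilon_b(y,0))=\kappa D\,b\qquad\text{for all }y\in\R^p .
\]
Hence the answer to Problem~\ref{pb:bound} is $K(L)$ for $L<6$, and there is no such constant for $L\ge6$.
\end{theorem}

Since $D$ is arbitrary, a nonlinear function of the displacement cannot improve on Theorem~\ref{thm:upper}. Since $b$ is arbitrary, neither can a set-valued bound on the output error. The choice $p=1$, $a=D$, $b=-1$ shows that the second inequality of Theorem~\ref{thm:upper} is optimal too.

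\subsection{Verification proxy}

Algorithm~\ref{alg} applies Theorem~\ref{thm:upper} to Problem~\ref{pb:proxy}. It takes an over-approximation $\Omega_{\text{neural ODE}}$ of $\Phi(1,\Xin)$ and a bound $D$ on the displacement over $\Xin$. The largest distance between a point of $\Xin$ and a point of $\Omega_{\text{neural ODE}}$ is always such a bound.

\begin{algorithm}[htb]
\caption{Tube-free verification of the ResNet from the neural ODE}\label{alg}
\textbf{Input}: $L$, $D$, $\Omega_{\text{neural ODE}}$ and a safe set $\Xs$.\\
\textbf{Output}: \textbf{Safe} or \textbf{Unknown}.
\begin{algorithmic}[1]
\STATE set $Q=[-K(L)D,K(L)D]^p$ if $L<6$, and $Q=\R^p$ otherwise;
\IF{$h(\Omega_{\text{neural ODE}})+Q\subseteq\Xs$}
\STATE return \textbf{Safe}
\ELSE
\STATE return \textbf{Unknown}
\ENDIF
\end{algorithmic}
\end{algorithm}

The optimality statement below uses inputs padded with zeros, as in augmented neural ODEs~\cite{dupont}.

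\begin{theorem}[Soundness and optimality]\label{thm:proxy}
If Algorithm~\ref{alg} returns \textbf{\upshape Safe}, then the ResNet is safe.

Conversely, let $Y\subseteq\R^p$, $D>0$ and $\|a\|\le D$. Let $\Xs$ be a closed set containing $Y+a$ but not $Y+a+Q$. Then there are two $L$-Lipschitz tanh networks whose neural ODEs have the same final states on $\Xin=Y\times\{0\}$, with displacement at most $D$ and output set $Y+a$, such that one ResNet is safe and the other is not.
\end{theorem}
\begin{proof}
Soundness follows from Theorem~\ref{thm:upper}. For the converse, the complement of $\Xs$ is open. So there are $y\in Y$, $0<\kappa<K(L)$ and $b^*\in[-1,1]^p$ with $y+a-\kappa Db^*\notin\Xs$. Take the networks of Theorem~\ref{thm:lower} with $b=0$ and $b=b^*$. \qed
\end{proof}

For $L\ge6$, the failure also occurs on a full-dimensional cube, and at every input of that cube.

\begin{theorem}[Breakdown]\label{thm:break}
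Let $L\ge6$, $p\ge1$, $0<\delta\le1$ and $M>0$. There are $n>p$ and an $L$-Lipschitz tanh network $f$ on $\R^n$ such that every $u\in[-1,1]^n$ satisfies
\[
\|\Phi(1,u)\|\le1+e^L,\qquad\|h(\Phi(1,u))-h(u)\|\le\delta,\qquad h(u+f(u))\in[M,\infty)^p .
\]
If $L>6$, then $n$ depends only on $L$ and $p$.
\end{theorem}
\begin{proof}
Put $\lambda=\delta e^{-L}$. Since $K(L)=\infty$, Proposition~\ref{prop:hard} applies with $\kappa=L+(M+1)/\lambda$. Let $f(y,z)=(\lambda g(z)\mathbf 1,F(z))$, where $\mathbf 1=(1,\dots,1)\in\R^p$. A trajectory $\tilde z$ of $F$ with $\|\tilde z(0)\|\le1$ satisfies $\|\tilde z(t)-z(t)\|\le e^{Lt}$. By~\eqref{eq:hard},
\[
\|\tilde z(1)\|\le1+e^L,\qquad\Big|\lambda\int_0^1g(\tilde z(t))\,dt\Big|\le\lambda(e^L-1)\le\delta .
\]
This gives the first two claims. Each output coordinate of the ResNet equals $y_i+\lambda g(\tilde z(0))\ge-1+\lambda(\kappa-L)=M$. \qed
\end{proof}

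\begin{remark}[Role of the norm]
For the Euclidean norm $|\cdot|$, the threshold is $2\pi$. Write $\dot x(t)=d+(t-\frac12)J+\psi(t)$ with $J=\dot x(1)-\dot x(0)$. Then $|J|\le L|d|$, and $\psi$ is periodic with mean zero. From $|\ddot x|\le L|\dot x|$ and Wirtinger's inequality,
\[
\|\dot\psi\|_{L^2}\le\|\ddot x\|_{L^2}\le L\Big(|d|+|J|+\frac{\|\dot\psi\|_{L^2}}{2\pi}\Big).
\]
Since $|\varepsilon|=|J/2-\psi(0)|\le|J|+\|\dot\psi\|_{L^2}$, a finite constant exists for $L<2\pi$. The rotation of angular speed $2\pi$ has $d=0$ and $\varepsilon\neq0$.
\end{remark}

\subsection{Growth near the threshold}

The estimate~\eqref{eq:ck} gives the blow-up of $K$ within a factor of two. The exact rate is as follows.

\begin{proposition}\label{prop:pole}
As $L$ increases to $6$, $(6-L)K(L)$ tends to $12$.
\end{proposition}
\begin{proof}
Regard functions on $[0,1)^2$ as functions on $(\R/\Z)^2$. Then
\begin{equation}\label{eq:torus}
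(P\rho)(s,s+\ell)=\ell(1-\ell)\int_0^1\rho\big(s-(1-\ell)\sigma,\ s+\ell\sigma\big)\,d\sigma
\end{equation}
for all $s\in\R/\Z$ and $\ell\in[0,1]$. When the arc from $s$ to $s+\ell$ passes through $0$, this follows from~\eqref{eq:P} by the substitution $\sigma\mapsto1-\sigma$. Integrating over $s$ and $\ell$ gives $\iint P\rho=\frac16\iint\rho$. Since $\iint\eta=\frac13$, equation~\eqref{eq:rho} gives $\iint\rho_L=2L/(6-L)$.

By~\eqref{eq:rho}, the pseudometrics $(6-L)\rho_L$ are at most $108\,\eta$, so they are uniformly bounded and equicontinuous. Let $\rho_*$ be any uniform limit along a sequence $L\to6$. Then $\rho_*=6P\rho_*$ and $\iint\rho_*=12$. In particular $\rho_*(0,1)=0$, so $\rho_*$ is continuous on $(\R/\Z)^2$.

Let $q(s,\ell)$ be six times the integral in~\eqref{eq:torus} for $\rho_*$. This function is continuous on $\R/\Z\times[0,1]$, and $\rho_*(s,s+\ell)=\ell(1-\ell)q(s,\ell)$. Hence
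\[
q(s,\ell)=\int_0^16\sigma(1-\sigma)\,q\big(s-(1-\ell)\sigma,\sigma\big)\,d\sigma .
\]
The right side is an average. If $q$ is maximal at $(s,\ell)$, it is therefore maximal at $(s-(1-\ell)\sigma,\sigma)$ for every $\sigma\in[0,1]$. Applying this repeatedly shows that $q$ is maximal at $(s,0)$, then at all $(s-\sigma,\sigma)$, then at all $(s',0)$, and then everywhere. So $\rho_*$ is a multiple of $\omega$, namely $72\,\omega$, and $\int_0^1\rho_*(0,t)\,dt=12$. The Arzel\`a--Ascoli theorem completes the proof. \qed
\end{proof}

\section{Numerical illustration}\label{sec:num}

\subsection{Evaluating the constant}

The first three coefficients and~\eqref{eq:ck} give, for $L<6$,
\begin{equation}\label{eq:num}
K(L)=\frac L2+\frac{L^2}{12}+\frac{L^3}{120}+\frac{\xi\,L^4}{216\,(6-L)}\qquad\text{for some }\xi=\xi(L)\in[\tfrac32,3].
\end{equation}
Table~\ref{tab} compares the optimal constants in the two directions. They agree to first order in $L$. The reverse constant is the smaller one for moderate $L$, and then diverges while the forward one stays finite.

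\begin{table}[htb]
\centering
\caption{Optimal ratio between the error and the displacement of the verified model.}\label{tab}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lcccccc}
\toprule
$L$ & 1 & 2 & 3.62 & 5 & 5.9 & 6\\
\midrule
From the ResNet, by~\eqref{eq:forward} & 0.72 & 2.19 & 9.04 & 28.5 & 60.7 & 66.1\\
From the neural ODE, $K(L)\ge$ & 0.593 & 1.42 & 3.79 & 9.96 & 91.7 & $\infty$\\
From the neural ODE, $K(L)\le$ & 0.595 & 1.46 & 4.30 & 14.4 & 176 & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

Linear test systems underestimate $K$. For $f(x)=Ax$ with $\|A\|\le L<2\pi$, one has $\varepsilon(u)=-\sum_{k\ge1}B_kA^kd(u)/k!$, where the $B_k$ are the Bernoulli numbers. The ratio is then at most $L/2+L^2/12+L^4/720+\cdots$. This series has no cubic term and is finite for all $L<2\pi$.

\subsection{The fixed-point attractor}

For their five-dimensional example, Sayed et al.\ report $L=3.62$ and an error set of norm $0.064$, and they verify the safe set $[0.2,0.6]\times[0.3,0.85]$. Their input set contains $u=(0.5,0.8,0.52,0.21,-0.58)$, where
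\[
f_2(u)=-10^{-6}u_2+1.18810\tanh u_3-1.50015\tanh u_4+0.93519\tanh u_5\approx-0.232 .
\]
Since $d=f+\varepsilon$, any valid displacement bound has $D\ge0.16$, and so $K(L)D\ge0.6$. By Theorem~\ref{thm:lower}, every dimension-free error bound computed from $L$ and $D$ is more than nine times larger than theirs. It is also too large to fit in the safe set. Their tube analysis thus gives a substantial gain even below the threshold.

\section{Conclusion}\label{sec:concl}

We have determined how much of the verification proxy of~\cite{sayed} survives when the neural ODE is known only through its inputs, its outputs and a Lipschitz constant. For $L<6$, the optimal error bound is $K(L)$ times the displacement. For $L\ge6$ there is no bound, although the proxy in the other direction remains available.

The constant is optimal over all dimensions and all tanh networks. It may be smaller in a fixed dimension or for a restricted architecture. We also leave open its exact Euclidean analogue, and how much can be gained for $L<6$ from knowing the final states on all of $\R^n$.

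\end{document}
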